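# BLOCK LIFTING OF PLANT LOCATION CUTS, WITH A COMPLETE DESCRIPTION FOR NONCROSSING RANKINGS

Claude

*Autonomous unpublished manuscript*

**Abstract** Myung and Tcha lifted the covering inequalities of the simple plant location problem over the efficient region, the convex hull of the solutions in which every customer uses its cheapest open plant. We prove a lifting theorem for arbitrary costs which contains theirs and yields facets that theirs cannot. Suppose further that the customers' rankings of the $m$ plants are noncrossing, as they are in a planar network with all plants on one face. After $O(m^3)$ zero-cost customers are added, the new liftings of the $1\times1$ and $3\times3$ inequalities, together with nonnegativity and the equations of the affine hull, describe the efficient region completely. The earlier liftings, taken for all matrix sizes together, leave a gap on such an instance with five plants.

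## 1. Introduction

Let $I$ be a set of $m\ge3$ plants with fixed costs $f_i$, and let $J$ be a set of customers with supply costs $c_{ij}$. The simple plant location problem (SPLP) is

$$
\begin{aligned}
(P)\qquad \min\ & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i\\
\text{s.t. }& \sum_{i\in I}x_{ij}=1, && j\in J, &&(1)\\
& x_{ij}\le y_i, && i\in I,\ j\in J, &&(2)\\
& x_{ij}\ge0, && i\in I,\ j\in J, &&(3)\\
& y_i\in\{0,1\}, && i\in I. &&(4)
\end{aligned}
$$

Each customer ranks the plants by increasing cost, with ties broken in a fixed way. For a nonempty $O\subseteq I$, let $\xi(O)$ be the solution which opens $O$ and assigns each customer to its best open plant. The convex hull $\widehat F$ of these points is the *efficient region*. It contains an optimal solution. Hence any inequality valid for $\widehat F$ may be added to (P), even if it removes feasible solutions. Myung and Tcha [13] call the inequalities which do remove some *feasible region reduction cuts* (FRRC's).

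Conventional valid inequalities for (P) are studied in [2,3,4,8]. The main theorem of [13] strengthens the covering inequalities of [2,3,4] over $\widehat F$. It proves validity, and does not address whether the resulting cuts define facets or close the integrality gap. The polytope $\widehat F$ also arises in plant location with customer preferences [10]. For that problem, Cánovas et al. [1] gave dominance and clique inequalities, Vasil'ev et al. [18] used the underlying set packing structure, and Vasilyev et al. [19] gave a family of facets. Exact linear programs are known for the SPLP on trees [11] and for multilinear polytopes of $\beta$-acyclic hypergraphs [6]. These results do not cover ring networks, where covering inequalities are needed.

This paper improves the lifting theorem of [13] in three respects.

- For arbitrary costs, we lift many variables against the same customers, and we also strengthen the $y$-terms (Theorem 4).
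- For cyclic rankings, the new lifting gives facets which are not implied by the liftings of [13], the clique inequalities and the inequalities on two customers taken together (Theorem 6).
- For *noncrossing* rankings, and with $O(m^3)$ zero-cost customers added, liftings of $1\times1$ and $3\times3$ matrices give every facet other than the nonnegativity constraints (Theorem 10 and Corollary 11). The liftings of [13] need not even reach the optimal value (Proposition 12).

The third result is our main one. It covers rings, outerplanar networks, planar networks with all plants on one face, and Euclidean instances in the plane with the plants in convex position.

We use several known ideas. The functions $w_{X,U}$ below are the bound-factor products of Sherali and Adams [16]. The choice of the added customers rests on a theorem of Galashin [7]. The proof of Theorem 10 builds a combinatorial analogue of a Delaunay triangulation. It is suggested by the linear program for polygon triangulations in [5] and by the use of Voronoi diagrams in location algorithms [12,17].

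Section 2 recalls the known inequalities, and Section 3 develops the facts on $\widehat F$ that we need. Section 4 contains the lifting theorem and its consequences. Section 5 concludes.

## 2. Known inequalities for the SPLP

Let $I^<(i,j)$ and $I^>(i,j)$ be the sets of plants which customer $j$ ranks before and after $i$. Let $S=(s_{ij})$ be a 0-1 matrix with rows $I^S\subseteq I$, columns $J^S\subseteq J$, and no zero row or column. The *support* of column $j$ is $I^S_j=\{i:s_{ij}=1\}$, and the rows in it *cover* $j$. Let $\beta$ be the least number of rows which cover all columns. The covering inequality [2,3,4] is

$$\sum_{i\in I^S}\sum_{j\in J^S}s_{ij}x_{ij}-\sum_{i\in I^S}y_i\le |J^S|-\beta. \tag{5}$$

For a pair $e=(i',j')\in I\times J$ which is not the position of a one in $S$, put

$$J^S(e)=\{j\in J^S:\ I^S_j\subseteq I^>(i',j),\ \text{ or } I^S_j\subseteq I^<(i',j'),\ \text{ or } j=j'\}.$$

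**Theorem 1 (Myung and Tcha [13, Theorem 6])** *Let $B\subseteq J^S(e)$ be nonempty and covered by one row. Then (5) remains valid for $\widehat F$ when $(|B|-1)x_e$ is added to its left-hand side.*

The sequential procedure of [13] repeats this step on columns not yet used. Its output has the form

$$\sum_{i\in I^S}\sum_{j\in J^S}s_{ij}x_{ij}-\sum_{i\in I^S}y_i+\sum_\tau(|B_\tau|-1)x_{e_\tau}\le |J^S|-\beta, \tag{6}$$

where the nonempty sets $B_\tau\subseteq J^S(e_\tau)$ are pairwise disjoint and each is covered by one row. We call every inequality of this form, including (5), an *MT cut*.

Two pairs $(i,j)$ and $(i',j')$ *conflict* if $i\in I^<(i',j')$ or $i'\in I^<(i,j)$. Their variables are then never both 1 at a point $\xi(O)$. Distinct pairs with the same customer always conflict. A *clique inequality* bounds by 1 a sum of variables, or complemented variables, no two of which are 1 at any $\xi(O)$.

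A variable $v$ *dominates* $x_{ij}$ if $v=y_i$, or if $v=x_{ij'}$ with $I^<(i,j')\subseteq I^<(i,j)$. In both cases $x_{ij}\le v$ on $\widehat F$; see [1].

A *two-customer inequality* is any inequality valid for $\widehat F$ which involves the $x$-variables of at most two customers.

## 3. The efficient region of (P)

We write $U+a$ for $U\cup\{a\}$, and $ab$, $abc$ for $\{a,b\}$, $\{a,b,c\}$. A *prefix* of a customer is an initial segment of its ranking. Let $\mathcal H$ consist of all prefixes, including $\emptyset$ and $I$, and all singletons.

For $T\subseteq I$ let $z_T=\prod_{i\in T}(1-y_i)$. At the points $\xi(O)$ we have $z_\emptyset=1$, $z_I=0$ and

$$y_i=1-z_{\{i\}},\qquad x_{ij}=z_{I^<(i,j)}-z_{I^<(i,j)+i}. \tag{7}$$

Conversely, $z_T=1-\sum_{i\in T}x_{ij}$ if $T$ is a prefix of $j$.

The monomials $z_T$ are linearly independent as functions of $O\subseteq I$, and $z_I$ is the indicator of $O=\emptyset$. Hence the $z_T$ with $T\in\mathcal H\setminus\{\emptyset,I\}$ are free coordinates on the affine hull of $\widehat F$. As in [13, Proposition 4], this hull is given by (1) and by the equations which say that different expressions for the same $z_T$ agree.

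For a family $\mathcal C$ of subsets of $I$, and for disjoint $X,U\subseteq I$, define

$$\mathcal C^X=\{V\subseteq I\setminus X:\ V\cup Y\in\mathcal C\text{ for all }Y\subseteq X\},\qquad w_{X,U}=\sum_{Y\subseteq X}(-1)^{|Y|}z_{U\cup Y}. \tag{8}$$

At $\xi(O)$, the function $w_{X,U}$ is 1 if $X\subseteq O$ and $U\cap O=\emptyset$, and it is 0 otherwise. For $c\notin X\cup U$ we have the linear identity

$$w_{X,U}=w_{X,U+c}+w_{X+c,U}. \tag{9}$$

If $U\in\mathcal H^X$, then $w_{X,U}\ge0$ is a linear inequality valid for $\widehat F$. The following criterion extends [13, Theorem 5], which treats the constraints (3).

**Theorem 2** *Let $X\neq\emptyset$ and $U\in\mathcal H^X$. Then $w_{X,U}\ge0$ defines a facet of $\widehat F$ if and only if $U$ is maximal in $\mathcal H^X$ under inclusion.*

**Proof:**
Let $g$ be an affine function on the affine hull which vanishes on the face. Write $g=\sum_{T\in\mathcal H}g_Tz_T$, choosing $g_I$ so that the sum also vanishes at $O=\emptyset$. As a function of $O\subseteq I$, it is zero unless $X\subseteq O$ and $U\cap O=\emptyset$. So it is $w_{X,U}$ times a function of the remaining plants, that is,

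$$g=\sum_{U\subseteq V\subseteq I\setminus X}\lambda_Vw_{X,V}.$$

The coefficient of $z_{V\cup Y}$, for $Y\subseteq X$, is $\pm\lambda_V$. Thus $\lambda_V\ne0$ implies $V\in\mathcal H^X$.

Conversely, the functions $w_{X,V}$ with $U\subseteq V\in\mathcal H^X$ are affine, are linearly independent, and vanish on the face. Their number is therefore the codimension of the face. □

To compare families of cuts we use the following fractional points. Given $y\in[0,1]^I$ with $\sum_iy_i\ge1$, the *greedy point* of $y$ is obtained from (7) with $z_T=\max(0,1-y(T))$, where $y(T)=\sum_{i\in T}y_i$. It lies in the affine hull of $\widehat F$.

**Proposition 3** *A greedy point satisfies every two-customer inequality.*

**Proof:**
The prefixes of two customers form two chains. The incidence matrix of a union of two laminar families is totally unimodular [15, Chapter 41]. Hence $y$ is the mean incidence vector of a random set $O$ with $\lfloor y(T)\rfloor\le|O\cap T|\le\lceil y(T)\rceil$ for all these prefixes $T$. This set is nonempty, and it misses $T$ with probability $\max(0,1-y(T))$. So the greedy point agrees with the mean of $\xi(O)$ on $y$ and on the variables of both customers. □

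## 4. Generating FRRC's by block lifting

We first prove the lifting theorem and show that it produces new facets. We then show that it describes $\widehat F$ for noncrossing rankings, where MT cuts do not suffice.

### 4.1. Lifting the covering inequalities

Fix $S$. A *block* $(B,e,v)$ consists of

- a nonempty set $B\subseteq J^S$ covered by one row of $S$;
- a pair $e(j)\in I\times J$ for each $j\in B$, with repetitions allowed;
- a variable $v$ which dominates $x_{e(j)}$ for every $j\in B$.

We say that the block *charges* $e(j)$ to column $j$.

**Theorem 4** *Let $(B_\tau,e_\tau,v_\tau)$ be a finite list of blocks. Suppose that pairs charged to the same column by different blocks conflict. Then*

$$\sum_\tau\Big(\sum_{j\in B_\tau}x_{e_\tau(j)}-v_\tau\Big)\le|J^S|-\beta \tag{10}$$

*is valid for $\widehat F$. Every MT cut has this form.*

**Proof:**
At a point $\xi(O)$, let $C_\tau=\{j\in B_\tau:x_{e_\tau(j)}=1\}$. These sets are disjoint by the conflict condition. If $C_\tau\neq\emptyset$, then $v_\tau=1$. So the left-hand side is at most

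$$N=\sum_{\tau:\,C_\tau\ne\emptyset}(|C_\tau|-1).$$

Cover each nonempty $C_\tau$ by one row, and each remaining column by one row. This uses at most $|J^S|-N$ rows, so $N\le|J^S|-\beta$.

To obtain (6), take for each row $i$ the block with $B=\{j:s_{ij}=1\}$, $e(j)=(i,j)$ and $v=y_i$. For each lifted term take the block on $B_\tau$ which charges the same pair $e_\tau$ to all its columns, with $v=x_{e_\tau}$. Each of the three alternatives defining $J^S(e_\tau)$ makes $e_\tau$ conflict with all $(i,j)$, $i\in I^S_j$. The sets $B_\tau$ are disjoint, so nothing else has to be checked. □

In an MT cut, a column supports at most one lifted variable. In (10) it supports any number of conflicting ones. For example, for a fixed customer $j'$, the terms which Theorem 1 gives for the various pairs $(i',j')$ can all be added at once, each with its full coefficient. In addition, $y_i$ can be replaced by any $x$-variable which dominates the variables of its row.

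**Example 4.1.** Suppose that customers $j_1,j_2$ rank a set $U$ first, followed by $a,b$ and by $b,a$ respectively. In the $1\times1$ inequality $x_{aj_2}-y_a\le0$ we may replace $y_a$ by $x_{aj_1}$. This gives the *pair cut*

$$x_{aj_2}\le x_{aj_1}, \tag{11}$$

whose slack is $w_{ab,U}$.

Now suppose that $j_1,j_2,j_3$ rank $U$ first, followed by $a,b,c$, by $b,c,a$ and by $c,a,b$ respectively. Let $S$ be the $3\times3$ matrix with column supports $ab$, $bc$, $ca$, so that $\beta=2$. In the row blocks, replace $y_a,y_b,y_c$ by $x_{aj_1},x_{bj_2},x_{cj_3}$.

For every $i\notin abc$, add a block which charges $(i,j_1)$ to $j_1$ and $j_2$, with $v=x_{ij_1}$. These pairs conflict with each other. They also conflict with the six pairs of $S$, because $i$ is ranked before all of $a,b,c$ or after all of them. We obtain the *triangle cut*

$$x_{bj_1}+x_{cj_2}+x_{aj_3}+\sum_{i\notin abc}x_{ij_1}\le1. \tag{12}$$

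By (1) and (7), its slack is $x_{aj_1}+x_{cj_1}-x_{cj_2}-x_{aj_3}=w_{abc,U}$.

The validity of these two small cuts is not new: (11) is a dominance inequality [1], and (12) is a clique inequality [13, Theorem 8]. Their importance lies in the completeness result of Section 4.3.

### 4.2. New facets of $\widehat F$

We first record a limitation shared by all MT cuts.

**Proposition 5** *Consider an MT cut with matrix $S$.*

(a) *If $S$ has $\nu$ columns with pairwise disjoint supports, then the left-hand side is at most $|J^S|-\nu$ at every greedy point.*

(b) *If the cut is tight at $\xi(O)$, then $|O\cap I^S|\le\beta$.*

(c) *If $\beta=|I^S|$, and in particular if the cut is tight at $\xi(I)$, then every greedy point satisfies it.*

**Proof:**
Write the cut in blocks as in the proof of Theorem 4.

(a) A block contains at most one of the $\nu$ columns. Since $v\ge x_{e(j)}\ge0$, its value is at most the sum of the variables it charges to the other columns. The variables charged to one column belong to at most two customers, so they sum to at most 1 by Proposition 3.

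(b) At $\xi(O)$ the charged variables sum to at most $|J^S|$, while $\sum_\tau v_\tau\ge|O\cap I^S|$.

(c) If $\beta=|I^S|$, then every row is the only one covering some column. So (a) applies with $\nu=\beta$. By (b), tightness at $\xi(I)$ implies $\beta=|I^S|$. □

We now lift the inequalities of cyclic matrices.

**Theorem 6** *Let $t,p\ge2$, $k=pt+1$ and $r=k-p-1$. Let $I=\{u\}\cup\mathbb Z_k$ and $J=\mathbb Z_k$, and let customer $j$ have the ranking $u,j,j+1,\dots,j+k-1$. Let $S$ have the supports $I^S_j=\{j,\dots,j+t-1\}$. Then*

$$\sum_{j\in J}\ \sum_{0<\ell<k,\ t\nmid\ell}x_{j+\ell,j}+r\,x_{u0}\le r \tag{13}$$

*is an inequality (10) for $S$ and defines a facet of $\widehat F$. It is not implied by the MT cuts of all matrices, the clique inequalities and the two-customer inequalities taken together.*

**Proof:**
Here $\beta=p+1$. For each plant $i\in\mathbb Z_k$, cut the list of customers $i,i-1,\dots,i-k+1$ into $p$ consecutive runs of length $t$ and a last run of length 1. Make each run a block with $e(j)=(i,j)$ and $v=x_{ij_0}$, where $j_0$ is the first customer of the run. For plant $u$, take one such partition into runs, with $e(j)=(u,0)$ and $v=x_{u0}$. Theorem 4 applies and gives (13).

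Every $O$ containing $u$ is tight. A nonempty $O\subseteq\mathbb Z_k$ divides the cycle into *gaps* $(a,\ell)$, each leading from an open plant $a$ to the next open plant $a+\ell$, where $1\le\ell\le k$. The slack of (13) is

$$\sum_{\text{gaps}}\lceil\ell/t\rceil-(p+1).$$

Put $\omega(\ell)=t\lceil\ell/t\rceil-\ell$. Then $O$ is tight exactly when the values $\omega(\ell)$ of its gaps sum to $t-1$. All sets of one or two plants are tight, so every gap occurs in a tight set.

On the sets $O\subseteq\mathbb Z_k$, any affine function of $\xi(O)$ has the form $\sum_{\text{gaps}}h(a,\ell)$. Let $W$ be the space of all $h$ for which this sum vanishes on the tight sets. We claim that $h\in W$ is determined by the $k$ values $h(a,t)$.

Suppose these values are zero. Splitting a piece of length $t$ off either end of a gap preserves tightness. Hence

$$h(a,\ell)=h(a,\ell+t)=h(a+t,\ell)\qquad(1\le\ell\le k-t).$$

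Since $\gcd(k,t)=1$ and $t\le k-t$, it follows that $h(a,\ell)=\eta(\omega(\ell))$ for some function $\eta$ with $\eta(0)=0$. For $1\le d\le t-1$, splitting a gap of length $2t-d$ into lengths $t-1$ and $t-d+1$ also preserves tightness. Thus $\eta(d)=\eta(1)+\eta(d-1)$, so $\eta(d)=d\,\eta(1)$. A single open plant gives $\eta(t-1)=0$. So $h=0$, and the claim follows.

Thus $\dim W\le k$. The functions $h(a,\ell)=\phi(a+\ell)-\phi(a)$ form a subspace of $W$ of dimension $k-1$, and they represent the zero function. So the affine functions vanishing on the face form a space of dimension at most 1. The slack at $O=\mathbb Z_k$ is $r\ge2$, so the face is proper and is a facet.

If the listed inequalities implied (13), one of them would define the same facet. Its slack on the affine hull would be a positive multiple of the slack of (13). It would then be tight at $\xi(I)$. It would also be violated by the greedy point with $y_u=0$ and all other $y_i=1/t$, where the left-hand side of (13) is $k-k/t>r$. By Propositions 3 and 5(c), it is neither a two-customer inequality nor an MT cut.

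Opening one more plant of $\mathbb Z_k$ raises the slack of (13) by at most 1, so this slack takes both values 1 and 2. The slack of a clique inequality takes only the values 0 and 1. This excludes the last possibility. □

### 4.3. A complete description for noncrossing rankings

Place the plants on a circle. Two sets $T,T'\subseteq I$ *cross* if there are $a,c\in T\setminus T'$ and $b,d\in T'\setminus T$ such that the chords $ac$ and $bd$ cross. A family with no two crossing members is *chord separated*.

We call the rankings *noncrossing* if $\mathcal H$ is chord separated for some placement. Equivalently, for crossing chords $ac$ and $bd$, it never happens that one customer prefers both $a,c$ to both $b,d$ while another prefers both $b,d$ to both $a,c$.

**Proposition 7** *Let each customer's cost be a nondecreasing function of its distance to the plant, with ties broken by distance and then by plant number. The rankings are noncrossing in each of the following cases.*

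(a) *The distances are finite shortest path lengths in a planar network, directed or not, with nonnegative arc lengths and all plants on one face.*

(b) *The distances are Euclidean in the plane, and the plants are the vertices of a convex polygon.*

**Proof:**
Use the cyclic order around the face or polygon. Suppose that $ac$ and $bd$ cross, that $j$ prefers $a,c$ to $b,d$, and that $j'$ prefers $b,d$ to $a,c$. Let $\delta(j,i)$ be the distance in case (a) and the squared distance in case (b), increased by $i\varepsilon$. For small $\varepsilon>0$, these numbers induce the rankings strictly.

(a) By planarity, a shortest path from $j$ to $a$ or $c$ meets a shortest path from $j'$ to $b$ or $d$. Say these paths end at $a$ and $b$. Exchanging their tails gives $\delta(j,b)+\delta(j',a)\le\delta(j,a)+\delta(j',b)$, a contradiction.

(b) The difference $\delta(j,i)-\delta(j',i)$ is an affine function of the position of $i$. It is smaller at each of $a,c$ than at each of $b,d$. This is impossible, because the two segments meet. □

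Let $\Phi_d(n)=\sum_{i=0}^d\binom ni$.

**Theorem 8 (Galashin [7])** *Every chord separated family on $m$ points which is maximal under inclusion has exactly $\Phi_3(m)$ members.*

Assume from now on that the rankings are noncrossing, and fix a maximal chord separated family $\mathcal M\supseteq\mathcal H$. It contains every set $I\setminus\{a\}$, since such a set crosses nothing.

A family *shatters* $Z$ if every subset of $Z$ is the intersection of $Z$ with a member. We use Pajor's form of the Sauer–Shelah lemma [14]: a finite family shatters at least as many sets as it has members. Parts (a) and (b) below are standard properties of families which attain the Sauer–Shelah bound (see [9]). We include their proofs.

**Proposition 9** *Let $X\subseteq I$ with $|X|\le3$.*

(a) *$|\mathcal M^X|=\Phi_{3-|X|}(m-|X|)$. In particular, $\mathcal M^{abc}$ has exactly one member, denoted $U_{abc}$.*

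(b) *If $U\subset V$ are in $\mathcal M^X$, then $V$ can be reached from $U$ within $\mathcal M^X$ by adding one plant at a time.*

(c) *Let $L$ and $R$ be the sets of plants strictly on the two sides of a chord $ab$. The members of $\mathcal M^{ab}$ form a sequence from $R$ to $L$ in which each step adds one plant of $L$ or deletes one plant of $R$.*

**Proof:**
(a) A chord separated family shatters no set of four points. If $\mathcal M^X$ shatters $Z$, then $\mathcal M$ shatters $Z\cup X$. So $\mathcal M^X$ shatters only sets of size at most $d=3-|X|$.

We use induction on $|X|$, starting from Theorem 8. Let $d\ge1$, $n=m-|X|$ and $i\notin X$. Then

$$\Phi_d(n)=|\mathcal M^X|=\big|\{U\setminus\{i\}:U\in\mathcal M^X\}\big|+|\mathcal M^{X+i}|.$$

By the lemma, the two terms on the right are at most $\Phi_d(n-1)$ and $\Phi_{d-1}(n-1)$. These bounds sum to $\Phi_d(n)$, so both are attained.

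(b) By (a) and the lemma, $\mathcal M^X$ shatters exactly as many sets as it has members. This property passes from a family to its two subfamilies containing and avoiding a plant $i$. Indeed, a set $Z$ shattered by either subfamily is shattered by the whole, and if both shatter $Z$, then the whole also shatters $Z+i$. So the lemma must hold with equality for both.

Hence $\{T\in\mathcal M^X:U\subseteq T\subseteq V\}$ has the property. If this family consists of $U$ and $V$ only, it shatters $1+|V\setminus U|$ sets, and so $|V\setminus U|=1$. The statement follows by induction on $|V\setminus U|$.

(c) We show that the symmetric differences $U\triangle R$, $U\in\mathcal M^{ab}$, form a chain. Otherwise there are members $U,V$ and plants $c,d$ such that $c$ lies only in $U\triangle R$ and $d$ lies only in $V\triangle R$.

If $c,d$ are on the same side of $ab$, we may rename them so that $c\in U\setminus V$ and $d\in V\setminus U$. Name $a,b$ so that $ac$ crosses $bd$. Then $U+a$ and $V+b$ cross.

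If $c,d$ are on opposite sides, then both lie in $U\setminus V$ or both lie in $V\setminus U$, say the former. Then $U$ and $V\cup ab$ cross.

Both cases are impossible. By (a), the chain has $m-1$ members on $m-2$ plants. It therefore runs from $\emptyset$ to $L\cup R$ in single steps. □

We call the sequence in (c) the *pencil* of $ab$. It can be walked toward either side. When we walk toward $L$, no plant of $L$ is deleted. The step which adds $c\in L$ leads from $U_{abc}$ to $U_{abc}+c$, because its smaller set belongs to $\mathcal M^{abc}$.

A *cube* is a pair $(X,U)$ with $1\le|X|\le3$ and $U\in\mathcal M^X$. By Proposition 9(a) there are $O(m^3)$ cubes. Define

$$Q=\{z\in\mathbb R^{\mathcal M}:\ z_\emptyset=1,\ z_I=0,\ w_{X,U}\ge0\text{ for every cube }(X,U)\}. \tag{14}$$

Let $z(O)\in\mathbb R^{\mathcal M}$ be the vector of the monomials at the open set $O$.

**Theorem 10** *If the rankings are noncrossing, then $Q=\operatorname{conv}\{z(O):\emptyset\ne O\subseteq I\}$. Consequently $\widehat F$ is the image of $Q$ under (7).*

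**Proof:**
Each $z(O)$ with $O\neq\emptyset$ lies in $Q$. By Proposition 9(b), every member of $\mathcal M$ lies on a chain from $\emptyset$ to $I$ with single steps. Along such a chain, $z\in Q$ is nonincreasing from 1 to 0. So $Q$ is bounded.

Let $z$ be a vertex of $Q$. Call a cube *positive* if $w_{X,U}>0$ at $z$. Call it *active* for $O$ if $X\subseteq O$ and $U\cap O=\emptyset$. It suffices to find a nonempty $O$ whose active cubes are all positive. Then every constraint tight at $z$ is tight at $z(O)$, and so $z=z(O)$.

For a cube $(a,U)$, Proposition 9(b) gives a chain $U=V_0\subset\dots\subset V_s=I\setminus\{a\}$ in $\mathcal M^{a}$ with $V_l=V_{l-1}+b_l$. By (9),

$$w_{a,U}=z_{I\setminus\{a\}}+\sum_{l=1}^s w_{ab_l,V_{l-1}}, \tag{15}$$

and every term on the right is nonnegative.

Suppose first that no cube with $|X|=2$ is positive. Since $z$ falls from 1 to 0 along a chain, some cube $(a,U)$ is positive. By (15), all cubes with $X=\{a\}$ have the same value. So $O=\{a\}$ works.

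We may therefore assume that some cube with $|X|=2$ is positive.

*Step 1: construction of $O$.* To *explore* a positive cube $(ab,U)$ toward a side $L$ of $ab$, walk along the pencil from $U$ toward $L$. Stop just before the first step which adds a plant $c$ such that $(abc,U_{abc})$ is positive. If there is no such step, stop at the end of the pencil.

By (9), a deletion does not decrease $w_{ab,\cdot}$, and an addition made before the stop leaves it unchanged. So all cubes visited on the walk are positive.

If we stop at a plant $c$, the current set is $U_{abc}$, and we record the triangle $abc$. By (9), the cubes $(ac,U_{abc})$ and $(bc,U_{abc})$ are positive. Explore each of them toward the side which does not contain the third vertex. These two sides are disjoint subsets of $L\setminus\{c\}$, so the recursion ends.

Explore one positive cube $(ab,U)$ toward both sides, and let $O$ be the set of endpoints of all explored chords. These chords, which we call *edges*, and the recorded triangles triangulate the convex polygon with vertex set $O$. If no triangle is recorded, there is a single edge.

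For each edge $ab$, the visited sets form an interval of its pencil. Toward a side $L$, this interval ends at $U_{abc}$ if there is a recorded triangle $abc$ on that side. Otherwise it reaches the end of the pencil.

*Step 2: visited cubes are active.* Let $(ab,U)$ be visited, and let $d\in O$ lie on the side $L$ of $ab$. We prove $d\notin U$ by induction on $|L|$.

There is a recorded triangle $abc$ on that side. The set $U_{abc}$ is reached from $U$ by walking toward $L$, so $U\cap L\subseteq U_{abc}$. If $d=c$, then $d\notin U_{abc}$. Otherwise $d$ lies beyond one of the other two edges, say $ac$, on a side smaller than $L$. The cube $(ac,U_{abc})$ is visited, so $d\notin U_{abc}$ by induction. In both cases $d\notin U$.

*Step 3: active cubes are positive.* Let $(ab,U)$ be active. The set $U\cup ab\in\mathcal M$ meets $O$ exactly in $ab$. By Step 2, for every edge $cd$ some member of $\mathcal M$ meets $O$ exactly in $cd$. Since $\mathcal M$ is chord separated, $ab$ crosses no edge, and so it is itself an edge.

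Every set of its pencil beyond the visited interval contains the third vertex of a recorded triangle on $ab$. Since $U\cap O=\emptyset$, the cube $(ab,U)$ is visited and hence positive.

If $(abc,U_{abc})$ is active, then so are the three cubes formed by $ab$, $bc$, $ca$ with the same set. These three chords are therefore edges. Three such edges bound a triangle of the triangulation, so $abc$ is recorded and its cube is positive.

Finally, let $(a,U)$ be active. Since $|O|\ge2$, some $b_l$ in (15) belongs to $O$. For the first such $l$, the cube $(ab_l,V_{l-1})$ is active and hence positive. By (15), $(a,U)$ is positive. □

We now restate the theorem in the variables of (P). A customer whose costs are all zero does not change the objective, and its ties may be broken in any way.

For each cube $(X,U)$ and each cyclic rotation of $X$, add such a customer. Let it rank $U$ first and then $X$ in that rotation, with all its prefixes in $\mathcal M$. This is possible by Proposition 9(b). We call the result the *completed instance*. It has $O(m^3)$ new customers, and its family $\mathcal H$ equals $\mathcal M$.

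**Corollary 11** *Let the rankings be noncrossing.*

(a) *The efficient region of the completed instance is described by the equations of its affine hull, the constraints (3), and $O(m^3)$ pair cuts (11) and triangle cuts (12).*

(b) *Its facets correspond exactly to the cubes $(X,U)$ with $U$ maximal in $\mathcal M^X$. In particular, there are $\binom m3$ triangle facets. At most $m-2$ of these are defined by MT cuts.*

(c) *Given the cyclic order, (14) can be constructed in polynomial time. Hence (P), the separation problem for $\widehat F$, and the problem of finding the best lifting coefficient of a variable in any inequality valid for $\widehat F$ are solvable in polynomial time.*

**Proof:**
(a) Since $\mathcal H=\mathcal M$, the map (7) is a change of coordinates. The cubes with $|X|=1,2,3$ give (3), (11) and (12) respectively.

(b) The first two statements follow from Theorems 2 and 10 and Proposition 9(a). Suppose $U_{abc}\ne\emptyset$. Then (12) is tight at $\xi(I)$, and it is violated by the greedy point with $y_a=y_b=y_c=1/2$ and all other $y_i=0$. By Proposition 5(c), no MT cut defines this facet.

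If $U_{abc}=\emptyset$, then $ab,bc,ca\in\mathcal M$. The two-element members of $\mathcal M$ are pairwise noncrossing chords, so they form at most $m-2$ triangles.

(c) Start with $\mathcal H$. If the current family is not maximal, it lies in a larger maximal one. By Proposition 9(b), some new set $T+i$, with $T$ in the current family, can then be added. So it suffices to test these sets, in at most $\Phi_3(m)$ rounds. The three problems are linear programming problems over $Q$. □

### 4.4. The gap left by MT cuts

By Corollary 11(b), MT cuts miss almost all triangle facets when $m$ is large. They can also fail to give the optimal value.

**Example 4.2.** Let $I=J=\{0,1,2,3,4\}$, with $f_0=3$ and $f_1=\dots=f_4=1$. A customer $j\ge1$ has cost 0 at plants $0$ and $j$, and cost 1 elsewhere. Customer 0 has cost 1 at plant 0, and cost 0 elsewhere. Ties are broken by plant number.

The rankings are noncrossing in the natural order. The prefixes of customer 0 are arcs of the circle, which cross nothing. All other customers rank plant 0 first, and none of them prefers both 2 and 4 to 1.

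The optimal value is 4. It is attained by the five singletons and by $\{1,2,3,4\}$. The greedy point $\xi^*$ of $y=(\frac34,\frac14,\frac14,\frac14,\frac14)$ costs $13/4$. By Corollary 11, pair and triangle cuts on the completed instance raise the bound to 4.

**Proposition 12** *In Example 4.2, with any zero-cost customers added, the linear program consisting of all MT cuts and all two-customer inequalities has value at most $3.97$.*

**Proof:**
Let $\bar\xi$ be the mean of the six optimal points named above. We claim that $\xi^*$ satisfies every MT cut (6) which is tight at $\bar\xi$.

Such a cut is tight at all six points. Proposition 5(b) with $O=\{1,2,3,4\}$ gives $\beta\ge|I^S|-1$. By Proposition 5(c), we may assume $\beta=|I^S|-1$.

Let $K$ be the set of rows $i$ such that no column has support $\{i\}$, and let $q=|K|$. For each other row choose one such *unit column*. For distinct $i,i'\in K$, the remaining $\beta-1$ rows do not cover all columns, so some column has support $\{i,i'\}$. Let $J'$ consist of one such column for each pair.

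If $q\le2$, the chosen columns include $\beta$ with disjoint supports, and Proposition 5(a) proves the claim. Suppose $q\ge3$, and put $r'=\binom q2-(q-1)=\binom{q-1}2$. For each plant $i$ let

$$\gamma_i=\sum_{\tau:\ e_\tau\text{ has plant }i}\max(0,|B_\tau\cap J'|-1).$$

The sets $B_\tau$ are disjoint, each is covered by one row, and $J'$ needs $q-1$ rows. Hence $\sum_i\gamma_i\le r'$.

Now use tightness at $O=\{i\}$. The set of columns covered by row $i$ (if $i\in I^S$), the sets $B_\tau$ whose pair has plant $i$, and the remaining single columns partition $J^S$ into exactly $\beta$ parts. Each part is covered by one row.

The $|I^S|-q$ chosen unit columns lie in different parts, and none of these parts meets $J'$. So at most $q-1$ parts meet $J'$. A row of $K$ covers $q-1$ columns of $J'$, and no other row covers any. Therefore

$$\gamma_i\ge r'-(q-2)\quad(i\in K),\qquad\gamma_i\ge r'\quad(i\notin K).$$

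Summing over the five plants gives $5r'-q(q-2)\le r'$, that is, $2(q-1)\le q$. This contradicts $q\ge3$, and the claim is proved.

An MT cut which is not tight at $\bar\xi$ has slack at least $1/6$ there, since its slacks at integer points are integers. By Proposition 5(a) with $\nu=1$, it is violated at $\xi^*$ by at most $\beta-1\le4$. So $\frac{24}{25}\bar\xi+\frac1{25}\xi^*$ satisfies all MT cuts. It satisfies all two-customer inequalities by Proposition 3, and its cost is $3.97$. □

## 5. Conclusions

Block lifting contains the lifting of Myung and Tcha for arbitrary costs, and it gives facets which no choice of matrix or lifting order in their procedure can give. For noncrossing rankings, its pair and triangle cuts yield an exact linear program with $O(m^3)$ variables and constraints, whatever the number of customers.

The complete description uses auxiliary customers, or equivalently the extra variables in (14), and its construction takes the cyclic order as given. For general rankings the inequalities (10) remain valid, but we claim neither completeness nor an efficient separation algorithm.
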